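# Order Preservation for Rotational Invariant Estimators and Exact Minimaxity of Gaussian PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the sample covariance matrix of $n$ independent centred Gaussian vectors in $\mathbb R^p$ with an arbitrary positive definite covariance matrix $\Sigma$. We prove that, given the eigenvalues of $S$, the expected out-of-sample variances of its eigenvectors are in the same order as these eigenvalues. Hence the best rotational invariant estimator for squared Hilbert–Schmidt loss preserves order, at every sample size. We also prove a companion correlation inequality.

Two exact results on principal component analysis (PCA) follow, for all $n$, $p$ and $k\le \min(n,p-1)$. Among equivariant estimators of a $k$-dimensional subspace, PCA has the smallest expected reconstruction error at every $\Sigma$. For estimating the leading $k$-dimensional eigenspace under squared Hilbert–Schmidt loss, over all $\Sigma$ with eigenvalue ratio $\sigma_k/\sigma_{k+1}\ge\gamma>1$, PCA is exactly minimax among all subspace estimators, and the spiked matrix with two distinct eigenvalues is least favourable. This gives the sharp minimax constant when $p$ is comparable to $n$.

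The proofs rest on an order-preserving property of the eigenvector flow of an auxiliary Dyson Brownian motion.

## 1. Introduction

**1.1. Statistical problem.** Let $Y$ be a $p\times n$ matrix of independent centred observations with covariance matrix $\Sigma$, and write

$$S:=\frac1nYY^*=\sum_{i=1}^p\lambda_i\mathbf u_i\mathbf u_i^*,\qquad \lambda_1\ge\dots\ge\lambda_p .$$

The direction $\mathbf u_i$ has variance $\lambda_i$ in the sample. Its variance on new data is

$$\tilde\xi_i:=\langle \mathbf u_i,\Sigma\mathbf u_i\rangle. \tag{1.1}$$

When $p$ is comparable to $n$, these two numbers differ substantially, and $\mathbf u_i$ may be nearly orthogonal to every eigenvector of $\Sigma$.

Spectral methods nevertheless trust the *ranking* supplied by the $\lambda_i$. PCA keeps the first $k$ sample eigenvectors. Since Stein [20], it has been common to force cleaned eigenvalues back into the order of the sample ones. We ask whether the ranking is correct, in conditional expectation, for every covariance matrix and every sample size. If it were not, some other choice of $k$ directions would beat PCA.

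**1.2. Rotational invariant estimators.** A rotational invariant estimator (RIE) keeps the vectors $\mathbf u_i$ and replaces the $\lambda_i$ by functions of the sample spectrum. For Hilbert–Schmidt loss the ideal replacements are the oracle values (1.1). Ledoit and Péché [13] found their averaged limit in the bulk. Bun [7] proved that the same formula describes separated outliers, and that it is increasing there [7, Corollary 3.1]. The ordering of cleaned eigenvalues is also discussed in [8].

Limits of the individual $\tilde\xi_i$ are now known under regularity assumptions on the spectrum [10, 15]. They do not decide the order of neighbours: the errors are at best of size $n^{-1/2}$, while neighbouring bulk eigenvalues are about $n^{-1}$ apart.

The closest finite-sample result is due to Sheena and Takemura [18], who showed that an RIE violating the order is inadmissible under Stein's loss. That loss involves $\langle\mathbf u_i,\Sigma^{-1}\mathbf u_i\rangle$. This case is special because $\Sigma^{-1}$ is the natural parameter of the Wishart family, and the required inequality reduces to the positivity of a square; see (4.10). The same argument covers $\Sigma$ itself when it has only two distinct eigenvalues (compare [3]). It does not apply to $\Sigma$, or to its spectral projections, for a general spectrum.

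For PCA with a general spectrum, the optimality results known to us are asymptotic or hold up to constant factors; see [9, 17, 21, 22].

**1.3. Outline of the result.** For Gaussian data and nondecreasing functions $f,g$, we prove that

$$\mathbb E\big[\langle \mathbf u_1,f(\Sigma)\mathbf u_1\rangle\,\big|\,\lambda\big]\ge\dots\ge \mathbb E\big[\langle \mathbf u_p,f(\Sigma)\mathbf u_p\rangle\,\big|\,\lambda\big] \tag{1.2}$$

and

$$\mathbb E\big[\langle \mathbf u_i,f(\Sigma)\mathbf u_l\rangle\langle \mathbf u_i,g(\Sigma)\mathbf u_l\rangle\,\big|\,\lambda\big]\ge0\qquad(i\ne l). \tag{1.3}$$

There is no error term and no condition on $n$, $p$ or $\Sigma>0$. Outliers, bulk and kernel are treated together.

Inequality (1.2) shows that the best RIE preserves order and that PCA is the best equivariant subspace estimator. Inequality (1.3) shows that the subspace risk of PCA cannot increase when a ratio of consecutive population eigenvalues grows. Together they solve the minimax problem for principal subspaces under squared Hilbert–Schmidt loss, with the spiked model of [12] as the worst case.

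The proof starts from the law of the eigenvectors given $\lambda$. The same law arises at time one in a Dyson Brownian motion, so we may use the eigenvector moment flow of Bourgade and Yau [5] and its extensions [2, 6]. We add two observations. First, the flow preserves monotone sequences, because its jump rates decrease with distance. Second, this monotonicity can replace positive definiteness in Liggett's comparison of exclusion with independent particles [14, Chapter VIII], and in its counterpart for inclusion [11].

Section 2 states the results. Section 3 gives applications and three counterexamples that delimit them. Sections 4 and 5 and the appendix contain the proofs.

**Conventions.** We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $[\![p]\!]:=\{1,\dots,p\}$. Integrals over $\mathrm O(p)$ use Haar probability measure. The $d$-th elementary symmetric function of the eigenvalues of $A$ is $e_d(A)$, so that $e_1=\operatorname{Tr}$. A matrix is *scalar* if it is a multiple of the identity.

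## 2. Model and result

**2.1. Model.**

**Assumption 2.1.** We have $p\ge2$ and $n\ge1$. The columns of $Y\in\mathbb R^{p\times n}$ are independent with law $\mathcal N(0,\Sigma)$, where

$$\Sigma=\sum_{j=1}^p\sigma_j\mathbf v_j\mathbf v_j^*,\qquad \sigma_1\ge\dots\ge\sigma_p>0,$$

and $(\mathbf v_j)$ is a fixed orthonormal basis.

Almost surely $S$ has $n\wedge p$ nonzero eigenvalues. They are simple and have a joint density. We choose $U=(\mathbf u_1,\dots,\mathbf u_p)$ uniformly among the eigenbases associated with $\lambda=(\lambda_1,\dots,\lambda_p)$. This only randomizes signs and the basis of the kernel.

Matrix entries refer to the sample basis. For a symmetric matrix $F$ we put

$$F_{il}:=\langle \mathbf u_i,F\mathbf u_l\rangle,\qquad F_{IJ}:=(F_{il})_{i\in I,\,l\in J}.$$

We also set $P_k:=\sum_{j\le k}\mathbf v_j\mathbf v_j^*$ and $\hat P_k:=\sum_{i\le k}\mathbf u_i\mathbf u_i^*$.

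**Definition 2.2.**

(i) A matrix $F$ is *ordered* if $F=\sum_jf_j\mathbf v_j\mathbf v_j^*$ with $f_1\ge\dots\ge f_p$. Examples are $P_k$ and $f(\Sigma)$ for nondecreasing $f$.

(ii) For sets $I=\{i_1<\dots<i_d\}$ and $J=\{j_1<\dots<j_d\}$, we write $I\preceq J$ if $i_s\le j_s$ for all $s$.

(iii) $\Theta(\Sigma)$ is the set of positive definite matrices whose eigenvalues $\sigma_1'\ge\dots\ge\sigma_p'$ satisfy $\sigma_j'/\sigma_{j+1}'\ge\sigma_j/\sigma_{j+1}$ for all $j<p$.

**Theorem 2.3 (Order and correlation inequalities).** *Suppose that Assumption 2.1 holds. Almost surely, the following hold for all ordered $F$ and $G$.*

*(i) $\mathbb E[F_{ii}\mid\lambda]\ge\mathbb E[F_{i+1,i+1}\mid\lambda]$ for all $i<p$. The inequality is strict if $i\le n$ and neither $F$ nor $\Sigma$ is scalar.*

*(ii) If $F\ge0$ and $I\preceq J$, then $\mathbb E[\det F_{II}\mid\lambda]\ge\mathbb E[\det F_{JJ}\mid\lambda]$.*

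*(iii) $\mathbb E[F_{il}G_{il}\mid\lambda]\ge0$ for all $i\ne l$.*

**2.2. Rotational invariant estimators.** An RIE is an estimator $\Xi=\sum_i\xi_i(\lambda)\mathbf u_i\mathbf u_i^*$ with measurable $\xi_i$, such that $\xi_i=\xi_l$ whenever $\lambda_i=\lambda_l$. As noted in [7], the oracle (1.1) is not of this form. Its conditional expectation

$$\xi_i^\star(\lambda):=\mathbb E[\tilde\xi_i\mid\lambda]$$

is, although it still depends on the spectrum of $\Sigma$.

We consider the losses

$$\mathcal L_c(\Xi,\Sigma):=\sum_{i,j}c(\xi_i,\sigma_j)\langle\mathbf u_i,\mathbf v_j\rangle^2,$$

where $c\ge0$ is continuous and

$$s\mapsto c(x,s)-c(x',s)\ \text{ is increasing whenever } x<x'. \tag{2.1}$$

Here "increasing" is meant strictly. These losses include $\|h(\Xi)-h(\Sigma)\|_2^2$ for every continuous strictly monotone $h$. They also include Stein's loss, with $c=x/s-\log(x/s)-1$, and its reverse, with $c=s/x-\log(s/x)-1$.

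**Theorem 2.4 (The optimal RIE preserves order).** *Suppose that Assumption 2.1 holds.*

*(i) The RIE with eigenvalues $\xi_i^\star$ minimizes $\mathbb E\|\Xi-\Sigma\|_2^2$ among all RIEs, and $\xi_1^\star\ge\dots\ge\xi_p^\star$.*

*(ii) Let $\bar\Xi$ be obtained from an RIE $\Xi$ by projecting $(\xi_i)$ orthogonally onto the cone of nonincreasing sequences. Then*

$$\mathbb E\|\bar\Xi-\Sigma\|_2^2+\mathbb E\|\Xi-\bar\Xi\|_2^2\le\mathbb E\|\Xi-\Sigma\|_2^2.$$

*(iii) Let $\Xi^\downarrow$ be obtained by sorting $(\xi_i)$ in nonincreasing order. Then $\mathbb E\mathcal L_c(\Xi^\downarrow,\Sigma)\le\mathbb E\mathcal L_c(\Xi,\Sigma)$. The inequality is strict if the right side is finite, $\Sigma$ is not scalar, and $(\xi_i)$ is out of order with positive probability.*

The operations in (ii) and (iii) need no knowledge of $\Sigma$. When $p>n+1$, the sorted estimator may depend on the random basis of the kernel.

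**2.3. Principal subspaces.** Fix $1\le k\le n\wedge(p-1)$. A *subspace estimator* is a measurable function $Q=Q(Y)$ whose values are orthogonal projections of rank $k$. It is *equivariant* if $Q(OY)=OQ(Y)O^*$ for all $O\in\mathrm O(p)$. For an ordered matrix $F$ and $1\le d\le k$, define

$$\mathcal G_d(Q):=\int\mathbb E\,e_d\big(Q(OY)\,OFO^*\,Q(OY)\big)\,\mathrm dO .$$

This is the performance of $Q$ averaged over all orientations of the population. For equivariant $Q$ it equals $\mathbb E\,e_d(QFQ)$. When $F=\Sigma$, it measures the captured variance for $d=1$ and the captured generalized variance for $d=k$.

**Theorem 2.5 (Optimality of PCA).** *Suppose that Assumption 2.1 holds and that $F$ is ordered. If $d\ge2$, suppose also that $F\ge0$. Then every subspace estimator $Q$, even one that uses the eigenvalues of $\Sigma$, satisfies*

$$\mathcal G_d(Q)\le\mathcal G_d(\hat P_k).$$

*If $d=1$ and neither $F$ nor $\Sigma$ is scalar, equality forces $Q=\hat P_k$ almost everywhere.*

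Consider the reconstruction error $\operatorname{Tr}\Sigma(I-Q)$, or its excess over the population minimum. Consider also $\|Q-P_k\|_2^2=2k-2\operatorname{Tr}QP_k$ when $\sigma_k>\sigma_{k+1}$. For these losses, Theorem 2.5 has three immediate consequences.

- PCA has the smallest risk among equivariant estimators at every $\Sigma$.
- PCA is minimax and admissible over every rotation-invariant set of non-scalar covariance matrices on which the loss is defined.
- The risk of PCA is nonincreasing in $n\ge k$, because PCA on all but the last observation is an equivariant competitor.

The next theorem identifies the worst case.

**Theorem 2.6 (Exact minimax risk).** *Suppose that Assumption 2.1 holds.*

*(i) Let $\Sigma'=\sum_j\sigma_j'\mathbf v_j\mathbf v_j^*\in\Theta(\Sigma)$, with $\sigma_1'\ge\dots\ge\sigma_p'$. Then $\mathbb E_{\Sigma'}\operatorname{Tr}F\hat P_k\ge\mathbb E_\Sigma\operatorname{Tr}F\hat P_k$ for every ordered $F$.*

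*(ii) If $\sigma_k>\sigma_{k+1}$, then*

$$\inf_Q\sup_{\Sigma'\in\Theta(\Sigma)}\mathbb E_{\Sigma'}\|Q-P_k(\Sigma')\|_2^2=\sup_{\Sigma'\in\Theta(\Sigma)}\mathbb E_{\Sigma'}\|\hat P_k-P_k(\Sigma')\|_2^2=\mathbb E_\Sigma\|\hat P_k-P_k\|_2^2 .$$

*Here $P_k(\Sigma')$ is the leading rank-$k$ spectral projection of $\Sigma'$, and the infimum is over all subspace estimators.*

For $\Sigma_\gamma:=I+(\gamma-1)P_k$ with $\gamma>1$, the class $\Theta(\Sigma_\gamma)$ consists of all positive definite matrices with $\sigma_k'\ge\gamma\sigma_{k+1}'$. No bound on the other eigenvalues is imposed. The minimax value is the same on any subclass that contains all rotations of a multiple of $\Sigma_\gamma$. An example is $\{\sigma_1'\le1,\ \sigma_k'-\sigma_{k+1}'\ge\delta\}$, with $0<\delta<1$ and $\gamma=1/(1-\delta)$.

## 3. Applications

**3.1. Sharp minimax constants and phase transition.** Let $\mathcal R(k,\gamma)$ be the minimax risk over $\Theta(\Sigma_\gamma)$. Theorem 2.6 turns known overlap formulas for a single model into minimax constants.

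**Corollary 3.1.** *Let $\gamma>1$ be fixed and let $p/n\to\phi\in(0,\infty)$.*

*(i) If $k$ is fixed, then*

$$\frac{\mathcal R(k,\gamma)}{2k}\longrightarrow\min\Big\{1,\ \frac{\phi\gamma}{(\gamma-1)(\gamma-1+\phi)}\Big\}.$$

*The limit is below $1$ exactly when $\gamma>1+\sqrt\phi$.*

*(ii) Suppose that $\phi\ne1$ and $k/n\to\kappa\in(0,1\wedge\phi)$. Let $m$ be the Stieltjes transform, of a probability measure $\varrho$, that solves*

$$z=-\frac1m+\frac{\kappa\gamma}{1+\gamma m}+\frac{\phi-\kappa}{1+m}.$$

*Choose $y_*>0$ with $\varrho((y_*,\infty))=\kappa$. Then*

$$\frac{\mathcal R(k,\gamma)}{2k}\longrightarrow1-\int_{y_*}^\infty\frac{\gamma\,\varrho(\mathrm dy)}{y\,|1+\gamma m(y+\mathrm i0)|^2}.$$

*Proof.* See Appendix A.1. ∎

**3.2. Monotonicity of the limiting shrinkage function.** For a given $\Sigma>0$ and $n$, let $m$ now be the Stieltjes transform of the probability measure $\varrho$ defined by

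$$z=-\frac1m+\frac1n\sum_{j=1}^p\frac1{m+\sigma_j^{-1}}. \tag{3.1}$$

The shrinkage function of [7, 13] is $\varphi(y):=1/(y\,|m(y+\mathrm i0)|^2)$. The following deterministic counterpart of Theorem 2.4 extends [7, Corollary 3.1] from the outliers to the bulk and its gaps.

**Proposition 3.2.** *The function $\varphi$ is nondecreasing on $(\inf\operatorname{supp}\varrho,\infty)$. When $p<n$, this interval is $(0,\infty)$.*

*Proof.* See Appendix A.2. ∎

**3.3. Counterexamples.**

*The Gaussian assumption cannot simply be removed.* Fix $n$ and let $p=2$. Let an observation equal $\pm\sqrt{2/\varepsilon}\,\mathbf e_1$ with probability $\varepsilon$, and $\pm(1-\varepsilon)^{-1/2}\mathbf e_2$ otherwise, with a symmetric sign. Then $\Sigma=\operatorname{diag}(2,1)$, but $\mathbf u_1=\pm\mathbf e_2$ with probability at least $(1-\varepsilon)^n$. For small $\varepsilon$ we get $\mathbb E\tilde\xi_1<\mathbb E\tilde\xi_2$.

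*The target must be ordered.* Let $\sigma_1=\sigma_2>\sigma_3$ and $n\ge2$. By symmetry $\mathbb E\langle\mathbf u_i,\mathbf v_2\rangle^2=\frac12\mathbb E(P_2)_{ii}$, which is strictly larger for $i=1$ than for $i=2$. By continuity this persists when $\sigma_1$ slightly exceeds $\sigma_2$. Thus $\mathbf u_1$ can estimate $\mathbf v_2$ better than $\mathbf u_2$ does.

*Order preservation is not optimal for every standard loss.*

**Proposition 3.3.** *Let $p=2$ and $n\ge2$. For Gaussian data and the loss $\operatorname{Tr}[(\Xi\Sigma^{-1}-I)^2]$, there is an admissible RIE with $\xi_1<\xi_2$ on an event of positive probability.*

*Proof.* See Appendix A.3. ∎

We do not know whether Theorems 2.5 and 2.6 extend to other functions of the principal angles, such as the operator norm of $Q-P_k$.

## 4. Proof of Theorem 2.3

**4.1. Tools and notations.** By rotation invariance we take $(\mathbf v_j)$ to be the standard basis. Ordered matrices are then diagonal with nonincreasing diagonal.

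For $a,b\in\mathbb R^p$, put $B:=\operatorname{diag}(b)$ and define a probability measure on $\mathrm O(p)$ by

$$\nu_{a,b}(\mathrm dU)\ \propto\ \exp\Big(\sum_{i=1}^pa_i\langle\mathbf u_i,B\mathbf u_i\rangle\Big)\,\mathrm dU. \tag{4.1}$$

It depends continuously on $(a,b)$ and is invariant under each sign change $\mathbf u_i\mapsto-\mathbf u_i$.

**Lemma 4.1.** *Let $O$ be Haar distributed and independent of $(Y,U)$. Given $(OY,OU)$, and hence also given $\lambda$, the law of $U$ is $\nu_{a,b}$ with*

$$a_i=n\lambda_i/2,\qquad b_j=-1/\sigma_j. \tag{4.2}$$

*Both sequences are nonincreasing.*

*Proof.* Put $Y'=OY$, $U'=OU$ and $S'=OSO^*$. By Bayes' formula, the density of $O$ given $Y'$ is proportional to $\exp(-\frac n2\operatorname{Tr}\Sigma^{-1}O^*S'O)$. Given $(Y',O)$, the matrix $U'$ is a uniformly chosen eigenbasis of $S'$, so it carries no further information about $O$. The substitution $U=O^*U'$ preserves Haar measure and turns this density into (4.1). ∎

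Next we realize (4.1) by a diffusion. Let $b_1>\dots>b_p$. Let $W(t)$ be a symmetric matrix of independent Brownian motions, with variance $t$ above the diagonal and $2t$ on it. We use the following standard facts; see [1, Section 4.3] and [5, Section 2].

The eigenvalues $x_1(t)>\dots>x_p(t)$ of $B+W(t)$ almost surely never collide. Together with the continuous eigenbasis started from $U(0)=I$, they have the law of the unique strong solution of

$$\mathrm dx_i=\mathrm dw_{ii}+\sum_{l\ne i}\frac{\mathrm dt}{x_i-x_l},\qquad
\mathrm d\mathbf u_i=\sum_{l\ne i}\frac{\mathrm dw_{il}}{x_i-x_l}\mathbf u_l-\frac12\sum_{l\ne i}\frac{\mathrm dt}{(x_i-x_l)^2}\mathbf u_i,$$

where $w$ has the law of $W$. The path $x$ is a function of the diagonal of $w$ alone.

Write $\mathbb E^x$ for expectation given this path, and put $c_{il}(t):=(x_i(t)-x_l(t))^{-2}$ for $i\ne l$. Let $X_{il}$ be the derivative along rotations of the pair $(\mathbf u_i,\mathbf u_l)$, so that $X_{il}\mathbf u_i=\mathbf u_l$ and $X_{il}\mathbf u_l=-\mathbf u_i$. Given $x$, the equation for $U$ has continuous deterministic coefficients. Itô's formula therefore gives, for every polynomial $\Psi$ on $\mathrm O(p)$,

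$$\frac{\mathrm d}{\mathrm dt}\mathbb E^x\Psi(U(t))=\sum_{i<l}c_{il}(t)\,\mathbb E^x\big[\tfrac12X_{il}^2\Psi(U(t))\big]. \tag{4.3}$$

Besides continuity and positivity, the only property of the rates that we need is

$$c_{ij}\ge c_{i+1,j}\quad(j<i),\qquad c_{ij}\le c_{i+1,j}\quad(j>i+1). \tag{4.4}$$

**Lemma 4.2.** *Let $\Psi$ be a polynomial on $\mathrm O(p)$ that is invariant under sign changes of the columns. Suppose that $\mathbb E^x\Psi(U(1))\ge0$ almost surely for every strictly decreasing $b$. Then $\int\Psi\,\mathrm d\nu_{a,b}\ge0$ for all nonincreasing $a$ and $b$.*

*Proof.* The matrix $H=B+W(1)$ has density proportional to $\exp(-\frac14\operatorname{Tr}H^2+\frac12\operatorname{Tr}HB)$. Given its eigenvalues $x(1)$, its eigenbasis therefore has law $\nu_{x(1)/2,\,b}$, up to signs. Moreover, $x(1)$ has a positive density on $\{x_1>\dots>x_p\}$.

By the tower property, the claim holds for every strictly decreasing $b$ and almost every decreasing $a$. Continuity in $(a,b)$ gives the rest. ∎

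**Lemma 4.3.** *Let $\dot y=M(t)y+z(t)$ on $[0,1]$, with $M$ and $z$ continuous. Suppose that the off-diagonal entries of $M(t)$, and all entries of $z(t)$ and $y(0)$, are nonnegative. Then all entries of $y(t)$ are nonnegative.*

*Proof.* For large $C$, the function $e^{Ct}y$ solves an equation of the same form whose matrix has only nonnegative entries. All its Picard iterates are nonnegative. ∎

**4.2. The main estimate.** In this subsection and the next two, matrix entries refer to the basis $U(t)$.

**Proposition 4.4.** *Let $F$ and $G$ be ordered and let $t\in[0,1]$. If $I\preceq J$, and either $|I|=1$ or $F\ge0$, then*

$$\mathbb E^x\det F_{II}\ge\mathbb E^x\det F_{JJ}. \tag{4.5}$$

*Moreover, for $i\ne l$,*

$$\mathbb E^x[F_{il}G_{il}]\ge0. \tag{4.6}$$

**4.3. Proof of (4.5).** Fix $d=|I|$ and put $\bar F_I:=\mathbb E^x\det F_{II}$. With $\mathbf u_I:=\bigwedge_{i\in I}\mathbf u_i$, we have $\det F_{II}=\langle\mathbf u_I,(\wedge^dF)\mathbf u_I\rangle$.

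Let $\tau_{il}$ be the transposition of $i$ and $l$. Rotating $(\mathbf u_i,\mathbf u_l)$ by an angle $\theta$ leaves $\mathbf u_I$ unchanged if $\tau_{il}I=I$. Otherwise it replaces $\mathbf u_I$ by $\cos\theta\,\mathbf u_I\pm\sin\theta\,\mathbf u_{\tau_{il}I}$. Hence (4.3) gives

$$\frac{\mathrm d}{\mathrm dt}\bar F_I=\sum_{i<l}c_{il}\,(\bar F_{\tau_{il}I}-\bar F_I). \tag{4.7}$$

Call $(I,I')$ an *edge* if $I'$ arises from $I$ by replacing some $i\in I$ with $i+1\notin I$. For an edge, put $\delta(I,I'):=\bar F_I-\bar F_{I'}$.

If $M\preceq M'$, we can pass from $M$ to $M'$ along edges, by repeatedly raising the largest element that differs from its counterpart. Thus $\bar F_M-\bar F_{M'}$ is a sum of $\delta$'s, and it suffices to show that all $\delta$'s are nonnegative. At $t=0$ this is true, because $\bar F_I=\prod_{j\in I}f_j$.

Fix an edge $(I,I')$ in which $i$ is replaced by $i+1$, and abbreviate $\delta=\delta(I,I')$. We list the contributions to $\dot\delta$ in (4.7).

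- A transposition $\tau=\tau_{jl}$ that fixes $i$ and $i+1$ maps the edge to an edge. It contributes $c_{jl}\,(\delta(\tau I,\tau I')-\delta)$.
- The transposition $\tau_{i,i+1}$ contributes $-2c_{i,i+1}\delta$.
- For $j\ne i,i+1$, the transpositions $\tau_{ij}$ and $\tau_{i+1,j}$ together contribute
$$T_j=\alpha(\bar F_M-\bar F_I)-\alpha'(\bar F_M-\bar F_{I'}).$$

In the last case, the set $M$ and the coefficients are

$$(M,\alpha,\alpha')=\begin{cases}\big((I\cup\{j\})\setminus\{i\},\ c_{ij},\ c_{i+1,j}\big)&\text{if } j\notin I,\\[2pt] \big((I\cup\{i+1\})\setminus\{j\},\ c_{i+1,j},\ c_{ij}\big)&\text{if } j\in I.\end{cases}$$

Suppose that $j\notin I$ and $j<i$, or that $j\in I$ and $j>i+1$. Then $M\preceq I$, and $\alpha\ge\alpha'$ by (4.4). We write

$$T_j=(\alpha-\alpha')(\bar F_M-\bar F_I)-\alpha'\delta.$$

In the two remaining cases, $I'\preceq M$ and $\alpha\le\alpha'$. We then write

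$$T_j=(\alpha'-\alpha)(\bar F_{I'}-\bar F_M)-\alpha\delta.$$

In every case the contribution is a nonnegative combination of $\delta$'s plus a multiple of $\delta(I,I')$ itself. The vector of all $\delta$'s therefore satisfies the hypotheses of Lemma 4.3, which proves (4.5). ∎

**4.4. Proof of (4.6).** Define symmetric arrays by

$$R_{il}:=\tfrac12\mathbb E^x[F_{ii}G_{ll}+F_{ll}G_{ii}],\qquad q_{il}:=\mathbf 1(i\ne l)\,\mathbb E^x[F_{il}G_{il}].$$

For distinct $i,l,j$ we have

$$X_{il}F_{ii}=2F_{il}=-X_{il}F_{ll},\qquad X_{il}F_{il}=F_{ll}-F_{ii},\qquad X_{ij}F_{il}=F_{jl},\qquad X_{ij}F_{jl}=-F_{il},$$

and likewise for $G$. The product rule then yields

$$\begin{aligned}
\tfrac12X_{ij}^2(F_{il}G_{il})&=F_{jl}G_{jl}-F_{il}G_{il},\\
\tfrac12X_{ij}^2(F_{ii}G_{ll})&=(F_{jj}-F_{ii})G_{ll},\\
\tfrac12X_{il}^2(F_{il}G_{il})&=(F_{ii}-F_{ll})(G_{ii}-G_{ll})-4F_{il}G_{il},\\
\tfrac12X_{il}^2(F_{ii}G_{ll})&=(F_{ll}-F_{ii})G_{ll}+F_{ii}(G_{ii}-G_{ll})-4F_{il}G_{il},\\
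\tfrac12X_{il}^2(F_{ii}G_{ii})&=(F_{ll}-F_{ii})G_{ii}+F_{ii}(G_{ll}-G_{ii})+4F_{il}G_{il}.
\end{aligned}$$

Put $c_{ii}:=0$ and define two operators on symmetric arrays:

$$(\mathcal A\Phi)_{il}:=\sum_jc_{ij}(\Phi_{jl}-\Phi_{il})+\sum_jc_{lj}(\Phi_{ij}-\Phi_{il}),\qquad
(\mathcal C\Phi)_{il}:=c_{il}(\Phi_{ii}+\Phi_{ll}-2\Phi_{il}).$$

For $i\ne l$, the expression $((\mathcal A-\mathcal C)\Phi)_{il}$ is that for $(\mathcal A\Phi)_{il}$ with the sums restricted to $j\ne i,l$. In particular, it involves only off-diagonal entries of $\Phi$.

By (4.3) and the five identities, for $i\ne l$,

$$\begin{aligned}
\dot q_{il}&=((\mathcal A-\mathcal C)q)_{il}+c_{il}(R_{ii}+R_{ll}-2R_{il}-4q_{il}),\\
\dot R_{il}&=((\mathcal A-\mathcal C)R)_{il}+c_{il}(R_{ii}+R_{ll}-2R_{il}-4q_{il}),\\
\dot R_{ii}&=2\sum_jc_{ij}(R_{ij}+2q_{ij}-R_{ii}).
\end{aligned}$$

The combinations $\Phi^+:=R+2q$ and $\Phi^-:=R-q$ therefore decouple:

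$$\dot\Phi^+=(\mathcal A+2\mathcal C)\Phi^+\ \text{ on all pairs},\qquad \dot\Phi^-=(\mathcal A-\mathcal C)\Phi^-\ \text{ on pairs } i\ne l. \tag{4.8}$$

These are the two-particle inclusion and exclusion equations.

We compare both with independent particles. Let $\bar F_i:=\mathbb E^xF_{ii}$ and $\bar G_i:=\mathbb E^xG_{ii}$, and put

$$\Phi^0_{il}:=\tfrac12(\bar F_i\bar G_l+\bar F_l\bar G_i).$$

Equation (4.7) with $d=1$ gives $\dot\Phi^0=\mathcal A\Phi^0$. By (4.5), both $(\bar F_i)$ and $(\bar G_i)$ are nonincreasing at all times. Hence

$$(\mathcal C\Phi^0)_{il}=c_{il}(\bar F_i-\bar F_l)(\bar G_i-\bar G_l)\ge0. \tag{4.9}$$

From (4.8), on all pairs and on off-diagonal pairs respectively,

$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}(\Phi^+-\Phi^0)&=(\mathcal A+2\mathcal C)(\Phi^+-\Phi^0)+2\,\mathcal C\Phi^0,\\
\frac{\mathrm d}{\mathrm dt}(\Phi^0-\Phi^-)&=(\mathcal A-\mathcal C)(\Phi^0-\Phi^-)+\mathcal C\Phi^0 .
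\end{aligned}$$

Both differences vanish at $t=0$, where $F$ and $G$ are diagonal. Both operators, viewed as matrices indexed by the relevant pairs, have nonnegative off-diagonal entries. Lemma 4.3 and (4.9) give $\Phi^-_{il}\le\Phi^0_{il}\le\Phi^+_{il}$ for $i\ne l$. Thus $3q_{il}=\Phi^+_{il}-\Phi^-_{il}\ge0$. ∎

**4.5. Conclusion of the proof.** The polynomials $\det F_{II}-\det F_{JJ}$ and $F_{il}G_{il}$ are invariant under sign changes of the columns. Proposition 4.4 and Lemmas 4.1 and 4.2 therefore give all the non-strict inequalities in Theorem 2.3. With conditional expectations defined by (4.1) and (4.2), they hold for every $\lambda$.

It remains to prove strictness in (i). Put $l=i+1$. The Haar integral of $X_{il}\big(F_{il}\,e^{\sum_ja_jB_{jj}}\big)$ vanishes, so

$$\int(F_{ii}-F_{ll})\,\mathrm d\nu_{a,b}=2(a_i-a_l)\int F_{il}B_{il}\,\mathrm d\nu_{a,b}. \tag{4.10}$$

The last integral is a real-analytic function of $a$. At $a=0$, the fourth moments of Haar measure give

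$$\int F_{il}B_{il}\,\mathrm dU=\frac{\sum_{j<j'}(f_j-f_{j'})(b_j-b_{j'})}{(p-1)p(p+2)}.$$

This is positive when neither $F$ nor $\Sigma$ is scalar. The integral is therefore nonzero almost everywhere on the subspace $\{a:a_j=0\text{ for }j>n\}$, on which $n\lambda/2$ has a density.

Since $a_i>a_l$ almost surely for $i\le n$, the left side of (4.10) is almost surely nonzero, hence positive. Finally, every ordered $F$ is a scalar matrix plus a nonnegative combination of $P_1,\dots,P_{p-1}$. A single null set thus serves for all $F$. ∎

## 5. Proofs of Theorems 2.4–2.6

**5.1. Proof of Theorem 2.4.** If $\lambda_i=\lambda_l$, then $\nu_{a,b}$ is invariant under exchanging $\mathbf u_i$ and $\mathbf u_l$. Hence $\xi^\star$ defines an RIE. For any vector $\xi=\xi(\lambda)$,

$$\mathbb E\big[\|\Xi-\Sigma\|_2^2\,\big|\,\lambda\big]=\|\Sigma\|_2^2-|\xi^\star|^2+|\xi-\xi^\star|^2.$$

Together with Theorem 2.3(i) for $F=\Sigma$, this proves (i).

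The vector $\xi^\star$ lies in the closed convex cone of nonincreasing sequences. The projection $\bar\xi$ of $\xi$ onto this cone therefore satisfies $|\bar\xi-\xi^\star|^2+|\xi-\bar\xi|^2\le|\xi-\xi^\star|^2$. This proves (ii).

For (iii), fix $\lambda$ and suppose that $\xi_i<\xi_{i+1}$. Exchanging these two values lowers the conditional risk by

$$\mathbb E[F_{ii}-F_{i+1,i+1}\mid\lambda],\qquad F:=c(\xi_i,\Sigma)-c(\xi_{i+1},\Sigma).$$

The matrix $F$ is ordered by (2.1), so this quantity is nonnegative. Finitely many such exchanges sort $\xi$.

At the first exchange we have $\lambda_i>\lambda_{i+1}$, by the definition of an RIE, and hence $i\le n$. If $\Sigma$ is not scalar, neither is $F$, and the gain is almost surely positive. ∎

**5.2. Proof of Theorem 2.5.** Use the notation of Lemma 4.1. Write $Q(Y')=U'VV^*U'^*$, where $V$ is a $p\times k$ matrix with orthonormal columns that depends only on $(Y',U')$. Since $U'^*OFO^*U'=U^*FU$, we have

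$$\mathcal G_d(Q)=\mathbb E\operatorname{Tr}\big[\wedge^d(VV^*)\,\wedge^d(U^*FU)\big].$$

Condition on $(Y',U')$. If $I\ne J$, changing the sign of $\mathbf u_i$ for some $i\in I\setminus J$ shows that $\det F_{IJ}$ has conditional mean zero. Put $\mu_I:=\mathbb E[\det F_{II}\mid\lambda]$, and let $V_I$ consist of the rows of $V$ indexed by $I$. The conditional gain is then

$$\sum_{|I|=d}\mu_I\det(V_IV_I^*).$$

For a diagonal matrix $Z=\operatorname{diag}(z_j)$, the Cauchy–Binet formula gives

$$\det(1+ZVV^*)=\det\big(V^*(1+Z)V\big)=\sum_{|J|=k}(\det V_J)^2\prod_{j\in J}(1+z_j).$$

Comparing coefficients, we get $\sum_J(\det V_J)^2=1$ and $\det(V_IV_I^*)=\sum_{J\supset I}(\det V_J)^2$. Hence the conditional gain equals

$$\sum_{|J|=k}(\det V_J)^2\sum_{I\subset J,\ |I|=d}\mu_I.$$

The increasing bijection from $[\![k]\!]$ to $J$ sends each subset to one that is at least as large for $\preceq$. By Theorem 2.3(i) or (ii), the inner sum is therefore maximal at $J=[\![k]\!]$. PCA puts all the weight on this set, which proves the inequality.

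For $d=1$, the conditional gain is $\sum_i\mu_{\{i\}}|V_{\{i\}}|^2$, where the weights $|V_{\{i\}}|^2$ lie in $[0,1]$ and sum to $k$. If neither $F$ nor $\Sigma$ is scalar, then $\mu_{\{k\}}>\mu_{\{k+1\}}$ almost surely. Equality then forces the first $k$ weights to equal one. Since $Y'$ has a positive density, $Q=\hat P_k$ almost everywhere. ∎

**5.3. Proof of Theorem 2.6.** (i) The matrix

$$G:=\sum_j\log(\sigma_j'/\sigma_j)\,\mathbf v_j\mathbf v_j^*$$

is ordered, by the definition of $\Theta(\Sigma)$. For $t\in[0,1]$, the data $e^{tG/2}Y$ have population covariance $\Sigma_t=e^{tG}\Sigma$ and sample covariance $S_t=e^{tG/2}Se^{tG/2}$. Each $\Sigma_t$ satisfies Assumption 2.1 with the same basis $(\mathbf v_j)$, and $\Sigma_1=\Sigma'$.

We first exclude eigenvalue crossings. The full-rank real $p\times n$ matrices with a repeated singular value form a finite union $\mathcal D$ of submanifolds of codimension at least two. Hence $\bigcup_{t\in[0,1]}e^{-tG/2}\mathcal D$ is Lebesgue null. Rank is constant along the path. So almost surely $\lambda_k(t)>\lambda_{k+1}(t)$ for all $t$, and $\hat P_k(t)$ is smooth.

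Since $\dot S_t=\frac12(GS_t+S_tG)$, first-order perturbation theory gives

$$\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}F\hat P_k(t)=2\sum_{i\le k<l}\frac{F_{il}\,\langle\mathbf u_i,\dot S_t\mathbf u_l\rangle}{\lambda_i-\lambda_l}=\sum_{i\le k<l}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}\,F_{il}G_{il}. \tag{5.1}$$

Here the eigenvalues and matrix entries refer to $S_t$.

The right side of (5.1) has absolute expectation bounded uniformly in $t$. Indeed, $F_{il}G_{il}$ is bounded, and the fraction equals one if $\lambda_l=0$. Otherwise, the density of $e^{tG/2}Y$ is at most a constant times a fixed isotropic Gaussian density. Under the latter, the joint density of the nonzero eigenvalues contains the factor $\lambda_i-\lambda_l$, which cancels the singularity.

We may therefore integrate (5.1) over $t$ and apply Fubini's theorem. By Theorem 2.3(iii) for $\Sigma_t$, every term has nonnegative conditional expectation given the eigenvalues of $S_t$. This proves (i).

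(ii) By equivariance, the risk of PCA depends only on the spectrum of $\Sigma'$. Part (i) with $F=P_k$ shows that its maximum over $\Theta(\Sigma)$ is attained at $\Sigma$.

Conversely, $\Theta(\Sigma)$ contains all rotations of $\Sigma$. The maximal risk of any $Q$ is thus at least its average over these rotations. By Theorem 2.5 with $F=P_k$, this average is

$$2k-2\mathcal G_1(Q)\ge2k-2\mathcal G_1(\hat P_k)=\mathbb E_\Sigma\|\hat P_k-P_k\|_2^2.\qquad∎$$

## Appendix A. Proofs of Section 3

**A.1. Proof of Corollary 3.1.** By Theorem 2.6,

$$\frac{\mathcal R(k,\gamma)}{2k}=1-\frac1k\,\mathbb E_{\Sigma_\gamma}\operatorname{Tr}P_k\hat P_k .$$

For fixed $k$ and $\gamma>1+\sqrt\phi$, it is known that

$$\frac1k\operatorname{Tr}P_k\hat P_k\longrightarrow\frac{1-\phi/(\gamma-1)^2}{1+\phi/(\gamma-1)}$$

in probability; see [16], and [4] for repeated spikes and all $\phi$. Bounded convergence gives (i) in this range. The limit of $\mathcal R(k,\gamma)/(2k)$ tends to $1$ as $\gamma\downarrow1+\sqrt\phi$. Since $\mathcal R(k,\gamma)$ is nonincreasing in $\gamma$ and at most $2k$, the remaining range follows.

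Under the assumptions of (ii), Ledoit and Péché [13] show that, for $\operatorname{Im}z>0$, almost surely

$$\frac1n\operatorname{Tr}P_k(S-z)^{-1}\longrightarrow-\frac{\kappa}{z(1+\gamma m(z))}.$$

Thus $n^{-1}\sum_i(P_k)_{ii}\,\delta_{\lambda_i}$ converges weakly. On $(0,\infty)$ its limit is dominated by $\varrho$, because the weights lie in $[0,1]$. Stieltjes inversion identifies the density of the limit with respect to $\varrho$ as $\kappa\gamma/(y|1+\gamma m(y+\mathrm i0)|^2)$.

The measure $\varrho$ has no atoms on $(0,\infty)$, so $k+o(n)$ eigenvalues exceed $y_*$. This gives the limit of $k^{-1}\operatorname{Tr}P_k\hat P_k$, and bounded convergence completes the proof. ∎

**A.2. Proof of Proposition 3.2.** Write $[g]:=n^{-1}\sum_jg(\sigma_j)$ and $\omega:=-1/m$. Then (3.1) reads

$$z=H(\omega),\qquad H(\omega):=\omega+\omega\Big[\frac{\sigma}{\omega-\sigma}\Big],\qquad H'(\omega)=1-\Big[\frac{\sigma^2}{(\omega-\sigma)^2}\Big].$$

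We use two facts from [19]. First, $\omega$ extends continuously to $y>0$ and still solves this equation. Second, a real $y\ne0$ lies outside $\operatorname{supp}\varrho$ exactly when $y=H(w)$ for a real $w\ne0$ with $H'(w)>0$, and then $w=\omega(y)$.

If $y\in\operatorname{supp}\varrho$ and $\omega(y)$ is real, then $H'(\omega(y))=0$, since otherwise $\omega$ would be real near $y$. There are only finitely many such points. By continuity it suffices to treat the following two cases.

*Case $\operatorname{Im}\omega(y)>0$.* Put $u:=\operatorname{Re}\omega$, $N:=|\omega|^2$ and $D:=|\omega-\sigma|^2=N-2u\sigma+\sigma^2$. Taking imaginary parts in $y=H(\omega)$ and in $y/\omega=H(\omega)/\omega$ gives

$$[\sigma^2/D]=1,\qquad 1/\varphi(y)=y/N=[\sigma/D].$$

The first identity implies $\operatorname{Re}H'(\omega)>0$. Hence $\omega$ is differentiable in $y$, and $u'=\operatorname{Re}(1/H')>0$.

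Put $J_s:=[\sigma^s/D^2]$. Differentiating the first identity gives $N'J_2=2u'J_3$. Differentiating the second then gives

$$(1/\varphi)'=-N'J_1+2u'J_2=-2u'\,\frac{J_1J_3-J_2^2}{J_2}\le0,$$

by the Cauchy–Schwarz inequality.

*Case $y\notin\operatorname{supp}\varrho$ and $y>\inf\operatorname{supp}\varrho$.* We claim that $\omega(y)>0$. Suppose instead that $\omega(y)<0$. Since $H'$ decreases on $(-\infty,0)$, it is positive on $(-\infty,\omega(y)]$. The function $H$ maps this half-line onto $(-\infty,y]$. The support therefore misses $(0,y]$, and $m=-1/\omega$ stays bounded near $0$, so there is no atom at $0$. This contradicts $y>\inf\operatorname{supp}\varrho$.

Now $1/\varphi$ is the product of $1/\omega$ and $y/\omega=1+[\sigma/(\omega-\sigma)]$. Both factors are positive and decrease as $\omega$ increases, and $\omega$ increases with $y$. Hence $\varphi$ is increasing there.

When $p<n$, the measure $\varrho$ has an atom at zero, which gives the last assertion. ∎

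**A.3. Proof of Proposition 3.3.** Take a prior with two components: the point mass at $\Sigma=I$, and the uniform law on the rotations of $\operatorname{diag}(10,2)$.

The posterior expected loss is a strictly convex quadratic function of $\Xi$. It has a unique minimizer among nonnegative matrices, which depends continuously on the posterior. By invariance of the prior, this minimizer is an RIE. The Bayes risk is finite, and all the Gaussian laws with $\Sigma>0$ are mutually absolutely continuous. This unique Bayes rule is therefore admissible.

Within the second component, Lemma 4.1 shows that the posterior law of $U^*\Sigma^{-1}U$ concentrates at $\operatorname{diag}(s_1,s_2)=\operatorname{diag}(1/10,1/2)$ as $\lambda_1-\lambda_2\to\infty$. If the two components have equal posterior weight, the Bayes action converges to the minimizer of

$$\sum_{i=1}^2\big[(\xi_i-1)^2+(s_i\xi_i-1)^2\big].$$

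This minimizer is $\xi_i=(1+s_i)/(1+s_i^2)$, that is, $\xi_1=110/101<\xi_2=6/5$.

Fix $\lambda_1>\lambda_2>0$ with a sufficiently large gap, and choose the prior weights so that the posterior weights are equal at this $\lambda$. Then $\xi_1<\xi_2$ at this point, and by continuity in a neighbourhood of it. ∎
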